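# Sharp Limits of Gain-Triggered Federated Reinforcement Learning with Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in federated reinforcement learning can save communication by sending a gradient only when it would lower the loss by enough. Gatsis (2021) bounded the combined cost of communication and error of this *gain trigger* for two agents, and left open both sharper bounds and the effect of more agents. This paper answers both questions for the same averaging server, under noise conditions that include Gaussian gradients. The smallest achievable error is determined up to constants in the numbers of agents, iterations and messages, over all local transmission rules and over all gain triggers. With $n\ge2$ features and many agents, gain triggers attain the optimal exponent of the combined cost exactly when $n\le4$. For $n\ge7$, every gain trigger is polynomially worse than a schedule that ignores the data, even with exact gains and the best adaptive thresholds. Allowing negative thresholds restores the optimal exponent.

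## I. Introduction

When many devices learn a value function together, each one adds both data and traffic. Averaging the gradients of $m$ agents divides the variance by $m$. A rule for limiting traffic should preserve as much of this benefit as it can.

For communication that is scheduled independently of the data, this benefit is well understood. Linear speedup holds for federated temporal difference learning and Q-learning [4], also over erasure channels [5], and there are lower bounds on the communication it requires [6]. Event-triggered methods instead let the data decide who transmits, and their analyses mainly give convergence guarantees for particular triggers [7], [8].

Gatsis [1], building on [2], [3], proposed that an agent transmit when its own update would decrease the loss by more than a threshold. The guarantee in [1] is for two agents, and matches the bound for one agent that always transmits. That paper observes faster learning with ten agents in an experiment. It leaves this observation, and sharper bounds, to future work.

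This paper determines how far the guarantee can be improved. Section III finds the best error for a given message budget over *all* local rules, including rules that know the model. Section IV does the same for gain triggers. Section V compares the two with data-independent schedules under the criterion of [1]. The best local rule has cost $m^{-n/(2n-2)+o(1)}$. The exponent of the best gain trigger changes form at $n=4$, $8$ and $12$, and tends to zero as $n$ grows.

On the technical side, the closest work is in evolutionary computation. Meunier et al. [9] show that averaging the best $\kappa$ of $m$ uniform samples of a quadratic gives error of order $\kappa^{2/n-1}m^{-2/n}$. In [10], this is balanced against a bias to give the upper bound $m^{-4/(n+2)}$ for smooth objectives. Our single-iteration upper bounds are of the same kind. Those results concern one batch and one selection rule, whereas the lower bounds here cover all adaptive rules in each class, over many iterations and under a budget. The proofs also use a density inequality of Bobkov and Chistyakov [11], a correction for the sampling density in the spirit of [13], and stopping rules of the Cayley–Moser type [14].

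## II. Problem Setup

### A. Mathematical Problem Formulation

We use the architecture of [1], with $m\ge1$ agents, $N\ge2$ iterations and $n\ge2$ features. A sample consists of a state $x\sim d$ and a target $v$, which is the stage cost plus $\gamma V^{\rm current}(x_+)$. The objective is
$$J(w)=\mathbb E_d\big(\mathbb E[v\mid x]-w^\top\phi(x)\big)^2 .$$
The matrix $\Phi=\mathbb E_d\,\phi\phi^\top$ is positive definite, and $w^*$ is the minimizer. At iteration $k$, each agent $i$ independently obtains an unbiased gradient, such as
$$g_k^i=\frac2T\sum_{t=1}^T\phi(x^t)\big(w_k^\top\phi(x^t)-v^t\big).\tag{1}$$
The server takes a step of fixed size $\varepsilon$ against the average of the gradients it receives.

Define the error vector and the *candidate* of agent $i$ by
$$z_k=\Phi^{1/2}(w_k-w^*),\qquad y_k^i=\Phi^{1/2}(w_k-\varepsilon g_k^i-w^*).\tag{2}$$
Then $J(w_k)-J(w^*)=|z_k|^2$. We assume $R:=|z_0|>0$. Let $\alpha_k^i\in\{0,1\}$ indicate transmission, and let $K_k=\sum_i\alpha_k^i$. The server update becomes
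$$z_{k+1}=\frac1{K_k}\sum_i\alpha_k^iy_k^i\ \text{ if }K_k\ge1,\qquad z_{k+1}=z_k\ \text{ if }K_k=0.\tag{3}$$

### B. Communication rules and performance

Let $\mathcal F_k$ contain the data and decisions of all agents before iteration $k$, together with any shared randomness. We compare three classes of rules.

- A **local trigger** chooses $\alpha_k^i$ from $\mathcal F_k$, agent $i$'s fresh data and private randomness. It may use the model, including $w^*$.
- A **gain trigger** uses an $\mathcal F_k$-measurable threshold $\tau_k\in[0,\infty]$, common to all agents, and sets
$$\alpha_k^i=1\iff J(w_k-\varepsilon g_k^i)-J(w_k)\le-\tau_k.\tag{4}$$
- A **blind schedule** chooses all $\alpha_k^i$ independently of the data.

For each class, the best error with budget $C\le mN$ is
$$\mathcal E(C)=\inf\Big\{\mathbb E|z_N|^2:\ \mathbb E\textstyle\sum_kK_k\le C\Big\}.\tag{5}$$
The best value of the criterion of [1], after subtracting $J(w^*)$, is
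$$\mathcal P=\inf\ \mathbb E\Big[\frac{\lambda}{mN}\sum_kK_k+|z_N|^2\Big].\tag{6}$$
Subscripts identify the class. For $m=2$ and constant gradient covariance $G$, Theorem 1 of [1] gives
$$\mathcal P_{\rm gain}\le\lambda+\rho^NR^2+\frac{1-\rho^N}{1-\rho}\,\varepsilon^2\operatorname{Tr}(\Phi G),\tag{7}$$
where $\|I-2\varepsilon\Phi\|^2\le\rho<1$.

Throughout, $q=n/2-1$. Positive constants $c,c_0,c_1,\dots$, and those hidden in $\lesssim$ and $\asymp$, may depend on the instance, including $n$, $\varepsilon$ and $R$. They never depend on $m$, $N$, $C$ or the rule.

## III. Limits of local communication rules

**Assumption 1.** There are $\rho\in(0,1)$ and $\nu>0$ such that $\mathbb E[\,|y_k^i|^2\mid z_k=z]\le\rho|z|^2+\nu$ for all $z$.

This follows from the hypotheses of (7), with $\nu=\varepsilon^2\operatorname{Tr}(\Phi G)$. It is needed only for blind schedules.

**Assumption 2.** Given $\mathcal F_k$, the candidates are i.i.d. with density $f(\cdot\mid z_k)$. This density satisfies $f\le M$ everywhere, and $f(y\mid z)\ge M_0>0$ for $|y|,|z|\le R$.

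Thus the noise is spread out, and candidates near the optimum can occur. The next two examples are verified in Appendix E.

**Example 1 (Gaussian gradients).** Let $g_k^i\sim\mathcal N(\nabla J(w_k),G)$ with $G\succ0$. Let $A=I-2\varepsilon\Phi$ be invertible, with $\|A\|<1$. Then $y_k^i\sim\mathcal N(Az_k,\Sigma)$, where $\Sigma=\varepsilon^2\Phi^{1/2}G\Phi^{1/2}$. The hypotheses of (7) hold.

**Example 2 (Sampled transitions).** Let $d=\mathcal N(0,I)$ and $x_+=ax+\sqrt{1-a^2}\,x'$, where $|a|<1$ and $x'$ is an independent standard normal vector. Take $\phi(x)=x$, a linear stage cost and a nonzero linear $V^{\rm current}$. Use (1) with $T\ge n+3$ and $\varepsilon\le1/2$.

Define
$$\Psi(C)=mN+\begin{cases}mN^{1-q}C^q,&n=2,3,\\ mC\min(C,m)^{q-1},&n\ge4.\end{cases}\tag{8}$$

**Theorem 1 (Optimal Local Triggers).** *Let Assumption 2 hold, and let $r_0$ be the radius of a ball of volume $1/M$. For $1\le C\le mN$,*
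$$\mathcal E_{\rm local}(C)\ge\frac12\min\Big\{R^2,\ \frac{r_0^2}{22}\,\Psi(C)^{-2/n}\Big\}.\tag{9}$$
*There is a constant $c_0$ such that $\mathcal E_{\rm local}(C)\asymp\Psi(C)^{-2/n}$ whenever $c_0\log(2m)\le C\le mN$.*

The term $mN$ comes from waiting for one exceptionally good candidate. The other term comes from averaging. Below four dimensions the optimal construction spreads its messages over time, and above four it concentrates them in as few iterations as possible. The practical rule of [1], which estimates the gain from data, is a local trigger and therefore obeys (9).

**Remark 1 (Many features).** In Example 1, $r_0^2\ge n(\det\Sigma)^{1/n}/e$. If $n\ge2\log_2(2mN)$, then $\Psi\le2mN\min(C,m)^q$ gives $\Psi^{2/n}\le2\min(C,m)$. For isotropic $\Sigma$, (9) then yields
$$\mathcal E_{\rm local}(C)\ge\frac12\min\Big\{R^2,\ \frac{\varepsilon^2\operatorname{Tr}(\Phi G)}{120\min(C,m)}\Big\}.$$
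Up to an absolute constant, the second term is the variance left by averaging $\min(C,m)$ gradients with no selection at all.

## IV. Limits of gain triggers

Rule (4) accepts the candidates in the ball about the origin of radius
$$s_k=(|z_k|^2-\tau_k)_+^{1/2}\le|z_k|.$$
Let $\mu(z,s)$ be the mean of $f(\cdot\mid z)$ conditioned on $|y|\le s$.

**Assumption 3.** $|\mu(z,s)|\asymp s^2|z|$ for $|z|\le R$ and $0<s\le R$.

This says that, away from the optimum, the candidate density is tilted across the acceptance ball. It holds in Example 1 for every $R$, and in Example 2 for all sufficiently small $R$.

Define
$$\Gamma(C)=\max\Big\{\min\big(C,\,m^{\frac2{n+2}}\big),\ \min\big(C^2/m,\,m^{\frac4{n+4}}\big)\Big\}.\tag{10}$$

**Theorem 2 (Optimal Gain Triggers).** *Let Assumptions 2 and 3 hold. There is a constant $c_0$ such that, for $c_0\log(2m)\le C\le mN$,*
$$\mathcal E_{\rm gain}(C)\asymp\big(mN+m\,\Gamma(C)^q\big)^{-2/n}.\tag{11}$$

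For $n\ge4$ and $C\le m$, Theorem 1 gives the same expression with $C$ in place of $\Gamma(C)$. So a gain trigger gets only the benefit of $\Gamma(C)$ well-used messages.

The reason is the constraint $s_k\le|z_k|$. A large radius admits many agents but leaves a bias. Repeating the step would reduce that bias, but the first step has already shrunk $|z_k|$, so far fewer agents qualify the second time.

Even when communication is free, the best error is
$$\mathcal E_{\rm gain}(mN)\asymp\min\big\{(mN)^{-2/n},\ m^{-6/(n+4)}\big\}.$$
For $n\ge3$ and large $m$, a gain trigger therefore needs $N\gtrsim m^{n/2-1}$ iterations to reach error $O(1/m)$. Under Assumption 1, always transmitting needs $O(\log m)$.

**Remark 2 (The thresholds of [1]).** The rule stated in [1] uses $\tau_k=\lambda\rho^{-(N-1-k)}$, and its proof uses this value divided by $N$. Both are gain triggers. For fixed $\lambda$ and $\rho$, both are silent except in the last $O(\log N)$ iterations. For $m=2$, applying (9) to those iterations shows that their error is at least of order $(\log N)^{-2/n}$. By Theorem 2, other thresholds achieve order $N^{-2/n}$ with $O(1)$ expected messages. By Theorem 1, no local rule does better.

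## V. Comparison under the joint criterion

Under Assumptions 1 and 2, blind schedules satisfy
$$\mathcal E_{\rm blind}(C)\asymp\frac1{\min(C,m)}\qquad\text{when }C,N\ge c_0\log(2m).\tag{12}$$
This standard variance calculation is included in Appendix D.

**Theorem 3 (Speedup Exponents).** *Let Assumptions 1–3 hold and fix $\lambda>0$. Let $m\to\infty$ with $2\le N=m^{o(1)}$. For blind schedules, also let $N\ge c_0\log(2m)$. In each class $\mathcal P=m^{-\beta+o(1)}$, where*
$$\beta_{\rm local}=\frac n{2n-2},\qquad\beta_{\rm blind}=\frac12,\qquad
\beta_{\rm gain}=\begin{cases}n/(2n-2),&2\le n\le4,\\ 4/(n+2),&4\le n\le8,\\ n/(3n-4),&8\le n\le12,\\ 6/(n+4),&n\ge12.\end{cases}\tag{13}$$
*If $n\ge3$ and $N\ge\lceil n/4\rceil$, the exponent $\beta_{\rm local}$ is attained by using the rule*
$$\alpha_k^i=1\iff J(w_k-\varepsilon g_k^i)-J(w^*)\le R^2m^{-1/(n-1)}\tag{14}$$
*for $\lceil n/4\rceil$ iterations and remaining silent afterwards.*

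Some values are listed below. A larger exponent is better.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 12 | 20 |
|---|---|---|---|---|---|---|---|---|---|
| Local | 1 | 3/4 | 2/3 | 5/8 | 3/5 | 7/12 | 4/7 | 6/11 | 10/19 |
| Gain | 1 | 3/4 | 2/3 | 4/7 | 1/2 | 4/9 | 2/5 | 3/8 | 1/4 |
| Blind | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

Gain triggers have the optimal exponent up to four features. They tie with blind schedules at six and lose from seven onward.

Rule (14) is rule (4) with thresholds that may be negative. The gap in the exponent is therefore caused entirely by requiring each update to be useful on its own. Under (14), agents also send updates that would individually increase the loss, and averaging makes these updates useful.

## VI. Concluding remarks

This paper gives matching bounds on how the architecture of [1] benefits from more agents, iterations and messages. The results concern its server, with a fixed stepsize, plain averaging and the last iterate as output. They require noise with a density, so they do not cover finite-state examples with discrete noise. Apart from (9), the constants are not tracked and may be large. The optimal local rules use the model, as does the rule analyzed in [1]. Theorem 2 does not address thresholds that differ between agents.

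## Appendix

We use the following standard facts about a binomial variable $K$ with mean $\kappa>0$:
$$\mathbb P(K=0)\le e^{-\kappa},\quad\mathbb E[K^{-1};K\ge1]\le\frac2\kappa,\quad\mathbb E[K\mid K\ge1]\le1+\kappa,\quad\mathbb E(K+1)^q\lesssim(1+\kappa)^q.\tag{15}$$

### A. Proof of Theorem 1

**Lower bound.** The main ingredient, proved in Appendix B, is the following inequality. For every local trigger, Borel set $B$ and $\mathcal F_k$-measurable number $b$,
$$\mathbb P(z_{k+1}\in B,\ 1\le K_k\le b\mid\mathcal F_k)\le e^{n/2}M\operatorname{vol}(B)\,m\,\mathbb E\big[(K_k+1)^q\mathbf 1\{K_k\le b\}\mid\mathcal F_k\big].\tag{16}$$
Take $B=\{|z|\le r\}$, so that $M\operatorname{vol}(B)=(r/r_0)^n$, and take $b=4C-\sum_{l<k}K_l$.

The iterations with $K_0+\dots+K_k\le4C$ form an initial segment carrying at most $4C$ messages. On this segment, the sum of $K_k^q$ over nonzero $K_k$ is at most:

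- $N^{1-q}(4C)^q$ if $q\le1$, by concavity;
- $4C\min(4C,m)^{q-1}$ if $q\ge1$.

Since $(K+1)^q\le2^qK^q$ for $K\ge1$, the segment satisfies $m\sum_k(K_k+1)^q\le8^q\Psi$ on every sample path. Summing (16) over $k$ gives
$$\mathbb P\Big(\sum_kK_k\le4C,\text{ and some }k\text{ has }K_k\ge1,\ |z_{k+1}|\le r\Big)\le\frac18(8e)^{n/2}(r/r_0)^n\,\Psi .$$
For $r^2=r_0^2\Psi^{-2/n}/22$ this is at most $1/8$, because $8e<22$. Markov's inequality gives $\mathbb P(\sum_kK_k>4C)\le1/4$. Outside these two events, either $z_N=z_0$ or $|z_N|>r$. This proves (9).

**A stopping argument.** Run $L\le N-1$ trials, one per iteration, labeled $j=L,\dots,1$. Stop communicating after the first success. If all trials fail, use one fallback iteration. Suppose that:

- trial $j$ succeeds with conditional probability at least $\min(c,2/j)$;
- success at trial $j$ leaves error at most $\Delta j^{-2/n}$;
- the fallback leaves conditional expected error at most $\Delta$.

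Let $I$ be the label of the successful trial, with $I=1$ if there is none. Then
$$\mathbb P(I\le j)\le\exp\Big(-\sum_{i=j+1}^L\min(c,2/i)\Big)\lesssim(j/L)^2 .$$
Summing over dyadic ranges of $I$ gives
$$\mathbb E|z_N|^2\le\Delta\,\mathbb EI^{-2/n}\lesssim\Delta L^{-2/n}.\tag{17}$$

**Averaging construction.** For $1\le\kappa\le m$, put $s=(R/\sqrt n)(\kappa/m)^{1/n}$. In a *cube step of size $\kappa$*, an agent with candidate $y$ transmits with probability
$$M_0\,\mathbf 1\{y\in[-s,s]^n\}/f(y\mid z_k).$$
Such steps keep $|z_k|\le R$, so this probability is at most one. Accepted candidates are uniform on the cube. The count $K_k$ is binomial with mean $a\kappa$, where $a=M_0(2R/\sqrt n)^n\le1$.

Put $\eta=s/\sqrt{a\kappa}$, so that $\eta^2\asymp(m\kappa^q)^{-2/n}\ge1/m$. The Paley–Zygmund inequality gives $\mathbb P(K_k>a\kappa/2)\ge a/8$. Given such a count, the coordinates of $z_{k+1}$ are independent, symmetric and unimodal, with variance at most $2\eta^2/3$. By Chebyshev's inequality, each lies in $[-\eta,\eta]$ with probability at least $1/3$. By unimodality, each lies in $[-t\eta,t\eta]$ with probability at least $t/3$ for $0<t\le1$. Hence
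$$\mathbb P\big(K_k\ge1,\ |z_{k+1}|\le\sqrt n\,t\eta\mid\mathcal F_k\big)\ge\frac a8(t/3)^n.\tag{18}$$
Define success at trial $j$ by this event, with $t=\min\{1,3(16/(aj))^{1/n}\}$.

The fallback is a cube step of size $\kappa'=\min(m,\kappa+a^{-1}\log m)$. By (15), its expected error is
$$\lesssim(m\kappa'^q)^{-2/n}+e^{-a\kappa'}\lesssim\eta^2 .$$
Thus (17) gives
$$\mathbb E|z_N|^2\lesssim(mL\kappa^q)^{-2/n},\qquad\mathbb E\sum_kK_k\le2L\kappa+\log m.\tag{19}$$

**Waiting construction.** Let $\omega_n$ be the volume of the unit ball. At trial $j$, accept candidates of norm at most
$$\min\big\{R,\ (4/(M_0\omega_nmj))^{1/n}\big\},$$
and declare success if anyone transmits. The mean count $\kappa$ lies between $\min(M_0\omega_nR^n,4/j)$ and $4M/M_0$. The success probability is at least $1-e^{-\kappa}\ge\frac12\min(1,\kappa)$.

Use $L=N-1$ trials, with the fallback defined above for cube steps of size one. Then (17) gives error $\lesssim(mN)^{-2/n}$. Failed trials send nothing, so by (15) the expected number of messages is $\lesssim\log(2m)$. This is within the budget when $c_0$ is large.

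**Choice of parameters.** The waiting construction accounts for the term $mN$ in (8). For the other term, put $C'=C/4$.

- For $n\ge4$, use (19) with $\kappa=\min(C',m)$ and $L=\lfloor C'/\kappa\rfloor\le N-1$.
- For $n\le3$ and $C'\ge N$, use (19) with $\kappa=C'/N$ and $L=N-1$.
- For $n\le3$ and $C'<N$, we already have $\Psi\asymp mN$.

Each use of (19) costs at most $C/2+\log m\le C$ messages. Taking the better of the two constructions completes the proof. ∎

### B. Proof of (16)

We use Theorem 1 of [11]; see also [12, eq. (67)]. If independent random vectors in $\mathbb R^n$ have densities bounded by $M_1,\dots,M_j$, then their sum has density bounded by $e^{n/2}\big(\sum_iM_i^{-2/n}\big)^{-n/2}$.

Condition on $\mathcal F_k$ and omit the index $k$. The pairs $(y^i,\alpha^i)$ are independent. Put $p_i=\mathbb P(\alpha^i=1)$, and discard agents with $p_i=0$.

Given that the set of transmitters is $S$, with $|S|=j\ge1$, their candidates are independent with densities bounded by $M/p_i$. Their average therefore has density at most
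$$e^{n/2}Mj^{n/2}\Big(\frac1j\sum_{i\in S}p_i^{2/n}\Big)^{-n/2}\le e^{n/2}Mj^{q}\sum_{i\in S}\frac1{p_i},$$
by convexity of $t\mapsto t^{-n/2}$. Averaging over $S$, the left side of (16) is at most $e^{n/2}M\operatorname{vol}(B)$ times
$$\sum_i\mathbb E\Big[\frac{\alpha^i}{p_i}K^q\mathbf 1\{K\le b\}\Big]=\sum_i\mathbb E\big[(K^{-i}+1)^q\,\mathbf 1\{K^{-i}+1\le b\}\big].$$
Here $K^{-i}=K-\alpha^i$ is independent of $\alpha^i$. Since $K^{-i}\le K\le K^{-i}+1$ and $q\ge0$, each summand is at most $\mathbb E[(K+1)^q\mathbf 1\{K\le b\}]$. ∎

### C. Proof of Theorem 2

Define
$$\sigma(s)=(ms^{n-2})^{-1/2}=\big(m\,(ms^n)^q\big)^{-1/n}.\tag{20}$$
Consider a step from $|z_k|\le R$ that accepts exactly the candidates of norm at most $s$, where $0<s\le R$. The count is binomial with mean $\asymp ms^n$. Given the count, the accepted candidates are i.i.d., with mean $\mu_k=\mu(z_k,s)$ and norm at most $s$. By (15) and Assumption 3,
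$$\mathbb E\big[|z_{k+1}-\mu_k|^2;\,K_k\ge1\mid\mathcal F_k\big]\lesssim\sigma(s)^2,\tag{21}$$
$$\mathbb E\big[|z_{k+1}|^2\mid\mathcal F_k\big]\lesssim s^4|z_k|^2+\sigma(s)^2+e^{-cms^n}.\tag{22}$$

**Lower bound.** For $n=2$ this is Theorem 1, so let $n\ge3$. Fix a gain trigger with budget $C$. By convexity, $|z_k|$ is nonincreasing. Iterations with $s_k=0$ are almost surely silent and can be ignored. Put
$$u=(C/m)^{1/n},\qquad h=m^{-1/n},\qquad\ell=(mN+m\Gamma^q)^{-1/n}.$$
Call iteration $k$ *dense* if $s_k>h$, and *sparse* otherwise. In a dense iteration, $\mathbb P(K_k\ge1\mid\mathcal F_k)\ge c$.

*Step 1: the bias or the fluctuation is always large.* The budget gives $m\,\mathbb E\sum_ks_k^n\lesssim C$. So, for a large constant $D$, we have $\max_ks_k\le Du$ with probability at least $7/8$.

In every iteration,
$$\mathbb E\big[|z_{k+1}-\mu_k|^2\mid\mathcal F_k,\,K_k\ge1\big]\lesssim h^2 .$$
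For sparse iterations this holds because $s_k\le h$. For dense iterations it follows from (21) and $\sigma(s_k)\le\sigma(h)=h$. Apply this bound to the first iteration with a message, if there is one. After enlarging $D$, the probability that $|z_{k+1}-\mu_k|>Dh$ at that iteration is at most $1/8$. Also, $|\mu_k|\lesssim s_k^2$.

Consequently, with probability at least $3/4$, every iteration is of one of two types:

- (a) $z_k=z_0$ and $s_k\lesssim u$. Here $|\mu_k|\asymp s_k^2$.
- (b) $s_k\le|z_k|\lesssim\max(u^2,h)$. Here $|\mu_k|\gtrsim s_k^3$.

In case (a), put $t=\min(s_k,m^{-1/(n+2)})$. The increasing function $s^2$ meets the decreasing function $\sigma(s)$ at $s=m^{-1/(n+2)}$. Thus
$$\max(s_k^2,\sigma(s_k))\ge\sigma(t),\qquad mt^n\lesssim\min\big(C,\,m^{2/(n+2)}\big).$$
In case (b), put $t=\min(s_k,m^{-1/(n+4)})$. The functions $s^3$ and $\sigma(s)$ meet at $s=m^{-1/(n+4)}$. Thus
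$$\max(s_k^3,\sigma(s_k))\ge\sigma(t),\qquad mt^n\lesssim\min\big(\max(C^2/m,1),\,m^{4/(n+4)}\big).$$
Since $\Gamma\ge1$, both cases give $mt^n\lesssim\Gamma$. By (20), there is a constant $c_1$ with
$$\max\big(|\mu_k|,\,\sigma(s_k)\big)\ge c_1\ell.\tag{23}$$
Call an iteration *regular* if (23) holds. Regularity is $\mathcal F_k$-measurable, and with probability at least $3/4$ all iterations are regular.

*Step 2: one iteration rarely lands near the optimum.* For $0<\delta\le c_1/2$, let
$$\pi_k=\mathbb P(K_k\ge1,\ |z_{k+1}|\le\delta\ell\mid\mathcal F_k).$$
By (15) and (16) with $b=m$,
$$\pi_k\lesssim(\delta\ell)^nm(1+ms_k^n)^q .$$
The sparse iterations therefore contribute at most a constant times $(\delta\ell)^nmN\le\delta^n$ in total. For a dense regular iteration,
$$\pi_k\lesssim\min\Big\{\Big(\frac{\delta\ell}{\sigma(s_k)}\Big)^n,\ \frac{\sigma(s_k)^2}{\ell^2}\Big\}.\tag{24}$$
The first bound follows from the preceding display and (20). The second is trivial if $\sigma(s_k)\ge c_1\ell$. Otherwise $|\mu_k|\ge c_1\ell$, so the event requires $|z_{k+1}-\mu_k|\ge c_1\ell/2$, and (21) applies.

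*Step 3: each scale is used only a few times.* By Assumption 2, an accepted candidate has norm at most $s_k/2$ with probability bounded below. Its second moment is thus at most $(1-c_2)s_k^2$. By convexity, the same bound holds for $z_{k+1}$ given $K_k\ge1$.

Fix $\theta\in(0,1)$ with $\theta^2>1-c_2$. By Markov's inequality, every dense iteration produces $|z_{k+1}|\le\theta s_k$ with conditional probability at least some constant $c_3$.

Divide the radii into bands $(\theta^{l+1}R,\theta^lR]$, for $l\ge0$. Once this event occurs at a radius in a given band, all later radii lie below that band. It therefore occurs at most once per band. Hence the expected number of dense iterations in each band is at most $1/c_3$, whatever the value of $N$.

The numbers $a_l=\sigma(\theta^lR)/\ell$ form a geometric sequence with ratio $\theta^{-q}>1$. Using (24), and splitting the sum at $a_l=\delta^{n/(n+2)}$,
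$$\mathbb E\sum_{k\text{ dense and regular}}\pi_k\lesssim\sum_{l\ge0}\min\{(\delta/a_l)^n,\ a_l^2\}\lesssim\delta^{2n/(n+2)} .$$
For a small constant $\delta$, the probability that some regular iteration moves the iterate into the ball of radius $\delta\ell$ is thus at most $1/4$. Together with Step 1, this gives $|z_N|\ge\min(R,\delta\ell)$ with probability at least $1/2$. Since $\ell\le1$, we obtain $\mathbb E|z_N|^2\gtrsim\ell^2$.

**Upper bound.** Let $C'$ be a sufficiently small constant multiple of $C$. Then $\Gamma(C')\asymp\Gamma(C)$. We give three gain triggers, each silent after the steps described.

*One step.* Put $\kappa_1=\min(C',m^{2/(n+2)})$ and use the radius $s=R(\kappa_1/m)^{1/n}$. Then $s^4\lesssim\sigma(s)^2$. For large $c_0$, the last term of (22) is $\lesssim1/m\lesssim\sigma(s)^2$. The error is therefore $\lesssim(m\kappa_1^q)^{-2/n}$, with $\lesssim\kappa_1$ expected messages.

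*Two steps.* Put $\kappa_2=\min(C'^2/m,\,m^{4/(n+4)})$. This scheme is needed only if $\kappa_2>\kappa_1$. That forces $\kappa_2>m^{2/(n+2)}$, because $\kappa_1=C'$ would imply $\kappa_2\le\kappa_1$.

Let $t=(\kappa_2/m)^{1/n}\le1$, and first use the radius $R\sqrt t$. The mean count is $\asymp mt^{n/2}=\sqrt{m\kappa_2}\le C'$, and $|\mu_0|\asymp t$. Apply Chernoff's bound to the count, and Hoeffding's inequality to each coordinate of the average. These give $|z_1-\mu_0|\le|\mu_0|/2$, except with probability
$$\lesssim\exp(-cmt^{n/2+1})\le e^{-c\kappa_2}\lesssim1/m .$$
In the exceptional case, stop. Otherwise $|z_1|\asymp t$, and we use threshold zero once more. This step costs $\lesssim\kappa_2\le C'$ expected messages. Since $t^6\le\sigma(t)^2$, (22) bounds the overall error by a constant times $\sigma(t)^2=(m\kappa_2^q)^{-2/n}$.

*Waiting.* Every trial of the waiting construction in Appendix A starts from $z_0$ and has radius at most $R$. It therefore has the form (4). Replace its fallback by the one-step scheme with a budget of order $\log(2m)$, whose error is $\lesssim m^{-2/n}$. Then (17) gives error $\lesssim(mN)^{-2/n}$.

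The best of the three schemes attains (11). ∎

### D. Proof of (12) and Theorem 3

**Blind schedules.** The bound $f\le M$ implies that the total variance of a candidate is at least a constant. Condition on the schedule. If it is empty, the error is $R^2$. Otherwise the error is $\gtrsim1/K$, where $K$ is the last nonzero count. With probability at least $1/2$, every count is at most $\min(2C,m)$. This proves the lower bound in (12).

The mean candidate is $Az$, where $A=I-2\varepsilon\Phi$. Assumption 1 and scaling give $|Az|^2\le\rho|z|^2$. An average of $K$ unselected candidates thus has second moment
$$(1-1/K)|Az|^2+\mathbb E|y|^2/K\le\rho|z|^2+\nu/K .$$
Put $L=\lceil\log(2m)/\log(1/\rho)\rceil$ and $\kappa=\min\{m,(1-\sqrt\rho)C/2\}$. In the last $L$ iterations, use the counts $\lceil\kappa\rho^{j/2}\rceil$ for $j=L-1,\dots,0$. This costs at most $C/2+L\le C$ messages. The error is at most $R^2/m+\nu/(\kappa(1-\sqrt\rho))$, which proves (12).

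**Exponents.** In each class,
$$\mathcal P=\inf_C\{\lambda C/(mN)+\mathcal E(C)\}.$$
By (9), $\mathcal P\ge m^{-1-o(1)}$. Restricting to $C\ge c_0\log(2m)$ therefore does not change the exponent. Budgets above $m$ cost at least $\lambda/N=m^{-o(1)}$ and can be ignored.

Write $C=m^\xi$ with $0\le\xi\le1$, and put $\chi(g)=(2+(n-2)g)/n$. The communication term has exponent $1-\xi$. By (12), Theorem 1 and Theorem 2, the error exponents for blind, local and gain rules are respectively
$$\xi,\qquad\chi(\xi),\qquad\chi\Big(\max\big\{\min(\xi,\tfrac2{n+2}),\ \min(2\xi-1,\tfrac4{n+4})\big\}\Big).$$
Maximizing the smaller of the communication and error exponents gives $\beta_{\rm blind}=1/2$, $\beta_{\rm local}=n/(2n-2)$ and
$$\beta_{\rm gain}=\max\Big\{\min\Big(\frac n{2n-2},\frac4{n+2}\Big),\ \min\Big(\frac n{3n-4},\frac6{n+4}\Big)\Big\}.$$
The comparisons between consecutive fractions reduce to the signs of $(n-2)(n-4)$, $(n-2)(n-8)$ and $(n-2)(n-12)$. This yields (13).

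**Rule (14).** This rule uses the fixed radius $s=Rm^{-1/(2n-2)}$ and keeps $|z_k|\le R$. Inequality (22) does not require $s\le|z_k|$. Iterating it $L=\lceil n/4\rceil$ times gives, for $n\ge3$,
$$\mathbb E|z_N|^2\lesssim s^{4L}+\sigma(s)^2+e^{-cms^n}\lesssim m^{-n/(2n-2)} .$$
The communication rate is $\lesssim s^n\asymp m^{-n/(2n-2)}$. ∎

### E. Verification of the examples

**Example 1.** Assumptions 1 and 2 are immediate. On $\{|y|\le s\}$, let $P_\vartheta$ have density proportional to $\exp(\vartheta^\top y-y^\top\Sigma^{-1}y/2)$. The accepted candidates have law $P_\vartheta$ with $\vartheta=\Sigma^{-1}Az$. Since $P_0$ is symmetric,
$$\mu(z,s)=\Big(\int_0^1\operatorname{Cov}(P_{t\vartheta})\,dt\Big)\vartheta .$$
For $s,|z|\le R$, these densities are within constant factors of the uniform density on the ball. All eigenvalues of the integrated covariance are therefore $\asymp s^2$. Since $A$ is invertible, $|\vartheta|\asymp|z|$, and Assumption 3 follows.

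**Example 2.** Here $\Phi=I$ and $v=x^\top w^*+\zeta$, where $\zeta$ is a nondegenerate centered Gaussian variable independent of $x$. Let $H=T^{-1}\sum_tx^t(x^t)^\top$. Given $H$, a candidate has law $\mathcal N((I-2\varepsilon H)z,\,bH)$ for a constant $b>0$. As $\mathbb EH^2=(1+(n+1)/T)I$, Assumption 1 holds with
$$\rho=1-4\varepsilon+4\varepsilon^2\big(1+(n+1)/T\big)<1,\qquad\nu=bn .$$

The conditional density and its first two derivatives in $(y,z)$ are bounded by a constant times
$$(\det H)^{-1/2}(1+\|H^{-1}\|)(1+\|H\|)^2 .$$
Weighting the law of $H$ by $(\det H)^{-1/2}$ gives a Wishart law with $T-1\ge n+2$ degrees of freedom. Its inverse has mean $\frac{T}{T-n-2}I$. The polynomial factor can be absorbed into the exponential in the Wishart density, so the bound is integrable. Thus $f$ is bounded, positive and twice continuously differentiable, which gives Assumption 2.

The matrix of mixed derivatives in $y$ and $z$ at the origin is
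$$\Lambda=\frac{f(0\mid0)}b\Big(\frac T{T-n-2}-2\varepsilon\Big)I\succ0 .$$
Hence, as $(y,z)\to0$,
$$f(y\mid z)-f(y\mid0)-f(0\mid z)+f(0\mid0)=y^\top\Lambda z+o(|y||z|).$$
Multiply by $y$ and integrate over $|y|\le s$. The last three terms on the left contribute nothing, because they are even in $y$. For small $R$, this gives $\big|\int_{|y|\le s}yf(y\mid z)\,dy\big|\asymp s^{n+2}|z|$. Dividing by the acceptance probability, which is $\asymp s^n$, proves Assumption 3. ∎

## References

[1] K. Gatsis, "Federated reinforcement learning at the edge," arXiv:2112.05908, 2021.

[2] K. Gatsis, "Adaptive scheduling for machine learning tasks over networks," arXiv:2101.10007, 2021.

[3] K. Gatsis, "Linear regression over networks with communication guarantees," arXiv:2103.04140, 2021.

[4] S. Khodadadian, P. Sharma, G. Joshi, and S. T. Maguluri, "Federated reinforcement learning: Linear speedup under Markovian sampling," in *ICML*, 2022.

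[5] N. Dal Fabbro, A. Mitra, and G. J. Pappas, "Federated TD learning over finite-rate erasure channels: Linear speedup under Markovian sampling," arXiv:2305.08104, 2023.

[6] S. Salgia and Y. Chi, "The sample-communication complexity trade-off in federated Q-learning," in *NeurIPS*, 2024.

[7] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," in *NeurIPS*, 2018.

[8] Z. Zhai, X. Yuan, W. Ni, X. Wang, R. Zhang, and G. Y. Li, "Event-triggered gossip for distributed learning," arXiv:2602.19116, 2026.

[9] L. Meunier, Y. Chevaleyre, J. Rapin, C. W. Royer, and O. Teytaud, "On averaging the best samples in evolutionary computation," arXiv:2004.11685, 2020.

[10] L. Meunier, I. Legheraba, Y. Chevaleyre, and O. Teytaud, "Asymptotic convergence rates for averaging strategies," in *FOGA*, 2021.

[11] S. G. Bobkov and G. P. Chistyakov, "Bounds on the maximum of the density for sums of independent random variables," *J. Math. Sci.*, vol. 199, pp. 100–106, 2014.

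[12] E. Ram and I. Sason, "On Rényi entropy power inequalities," arXiv:1601.06555, 2016.

[13] F. Teytaud and O. Teytaud, "Why one must use reweighting in estimation of distribution algorithms," in *GECCO*, pp. 453–460, 2009.

[14] L. Moser, "On a problem of Cayley," *Scripta Mathematica*, vol. 22, pp. 289–292, 1956.
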